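# Estimating the Multiclass Bayes Error of Quadratic Discriminant Analysis from Linearly Many Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayes error measures how well a classification problem could be solved with unlimited data. For $K$ Gaussian classes in dimension $p$ with unknown means and covariances, the known way to estimate it within $\varepsilon$ is to learn every class, which takes order $p^2/\varepsilon^2$ samples per class. We show that $p/\varepsilon^2$ samples suffice, up to logarithmic factors in $K/\varepsilon$, when the covariances are within a constant factor of one another. For arbitrary covariances, the same holds with an extra factor $K^3$. The estimator runs in polynomial time, and its dependence on $p$ and $\varepsilon$ is optimal up to the logarithms. The main tool is a comparison theorem for quadratic scores, in which each pair of classes is described by a few spikes and one residual norm.

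## I. Introduction

It is useful to know whether an accurate classifier exists before collecting enough data to train one. Kong and Valiant [2] showed that the error of the best linear classifier can be estimated with far fewer samples than learning requires. They named richer model classes as a main open direction. The natural next case is quadratic discriminant analysis (QDA), the optimal rule for Gaussian classes with distinct covariances. To our knowledge, the best published guarantee for estimating its error is $O(p^2/\varepsilon^2)$ samples per class. Bhattacharyya, Gayen, Meel and Vinodchandran [3] proved this for two classes by learning both distributions, and their argument extends to any number of classes. Learning a Gaussian requires that many samples [4], so the approach cannot give less. Other methods assume known parameters [5], [6], or estimate pairwise divergences [7], which only bound the Bayes error.

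In this work, we determine the sample complexity of the multiclass problem up to logarithmic factors. We start from an idea of Sifaou, Kammoun and Alouini [1]. Under a spiked covariance model, they reduce a quadratic score to a few chi-squared terms and a Gaussian term. Its performance then depends on spike strengths, overlaps between spike directions and a few norms. All of these can be estimated when the sample size is proportional to $p$. They use this description to tune a binary classifier.

We use it to estimate the Bayes error, and we assume no spiked model. If two classes with comparable covariances can be confused, their normalized precision matrices differ by a matrix of logarithmic Frobenius norm. We split this difference into its leading spikes and a remainder, and estimate only the norm of the remainder. A semidefinite program then finds $K$ surrogate scores that agree with all the pairwise descriptions at once.

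The main difficulty is to show that this agreement determines the Bayes error with only a logarithmic loss in $K$. We use smooth-maximum interpolation, as in [8]–[10]. It leads to an integral over the decision boundaries, which we bound by combining Kane's rotation argument [11] with the Davenport–Schinzel bound [12].

Section II states the problem. Section III presents the comparison theorem and the estimator. Section IV gives the upper and lower bounds, and Section V concludes. Proofs are in the appendices.

### A. Notations

We write $|x|$ for the Euclidean norm, $\|A\|$ for the spectral norm and $\|A\|_F$ for the Frobenius norm, with inner product $\langle A,B\rangle$. For symmetric $A$, the matrix $[A]_r$ keeps the $r$ eigenvalues of largest modulus and sets the others to zero. If $r\ge p$, then $[A]_r=A$. The letters $C,c$ denote positive constants that may change between lines. They are absolute unless Assumption 1 is in force, in which case they may depend on $\kappa$.

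## II. Bayes Error of Quadratic Discriminant Analysis

Consider $K\ge2$ classes with known priors $\pi_l>0$. Class $l$ has law $P_l=\mathcal N(\mu_l,\Sigma_l)$ on $\mathbb R^p$, density $f_l$ and precision matrix $\Omega_l=\Sigma_l^{-1}$. We observe $n$ independent samples from each class. The Bayes error is
$$\mathcal E=1-\int\max_l \pi_lf_l(x)\,dx .$$
For a vector of scores $y$, let
$$F(y)=\frac{\max_l e^{y_l}}{\sum_l e^{y_l}}$$
be the largest posterior probability. This function is unchanged when a constant is added to all scores, and $|F(y)-F(y')|\le2\max_l|y_l-y_l'|$. We have
$$\mathcal E=1-\sum_i\pi_ia_i,\qquad a_i=\mathbb E_{x\sim P_i}F\big((\log\pi_lf_l(x))_l\big).\tag{1}$$

Fix a class $i$, and write $x=\mu_i+Sz$ with $S=\Sigma_i^{1/2}$ and $z\sim\mathcal N(0,I_p)$. Then
$$\log\frac{\pi_lf_l(x)}{\pi_if_i(x)}=c_l+b_l^Tz+z^TSA_lSz-\operatorname{tr}(SA_lS),\tag{2}$$
where
$$A_l=\tfrac12(\Omega_i-\Omega_l),\quad b_l=S\Omega_l(\mu_l-\mu_i),\quad c_l=\log\frac{\pi_l}{\pi_i}-d_l,\quad d_l=\mathrm{KL}(P_i\|P_l).$$

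Sample covariances estimate $A_l$ with spectral error of order $\sqrt{p/n}$. The noise in a plug-in score, however, is governed by the Frobenius error, of order $p/\sqrt n$. When $n\ll p^2$, this noise makes even identical classes appear separable.

*Remark.* Two Gaussians can be diagonalized simultaneously, but three in general cannot. The geometry of the separate pairs also fails to determine the joint law of the scores. Take covariances $I+v_lv_l^T$ for three unit vectors whose inner products all equal $1/2$, or all equal $-1/2$. Corresponding pairs of classes in the two configurations agree up to rotation. Yet the joint third cumulant of the variables $(v_l^Tz)^2$ is $1$ in the first configuration and $-1$ in the second. The spikes of all classes must therefore be kept in common coordinates.

## III. Spike-Matching Estimator

### A. Comparison of quadratic scores

Let $A_l,A_l',\hat A_l$, $1\le l\le K$, be arbitrary symmetric matrices. For arbitrary $b_l$ and $c_l$, consider
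$$Y_l=c_l+b_l^Tz+z^TA_lz-\operatorname{tr}A_l,\qquad Y_l'=c_l+b_l^Tz+z^TA'_lz-\operatorname{tr}A'_l+g_l,$$
where $g\sim\mathcal N(0,G)$ is independent of $z$. For $l<m$, define the spike part $T_{lm}=[\hat A_l-\hat A_m]_r$ and the residual norms
$$\rho_{lm}=\|A_l-A_m-T_{lm}\|_F,\qquad \rho_{lm}'=\Big(\|A'_l-A'_m-T_{lm}\|_F^2+\tfrac12\operatorname{var}(g_l-g_m)\Big)^{1/2}.$$

**Theorem 1.** *Let $r\ge1$ be an integer, $0<\eta\le1$ and $\tau\ge1$. Suppose that*

1. *$\|A_l-\hat A_l\|\le\eta$ and $\|A'_l-\hat A_l\|\le\eta$ for all $l$;*
2. *$|\rho_{lm}-\rho'_{lm}|\le2\eta\sqrt r$ for all $l<m$;*
3. *$\operatorname{var}Y_l\le\tau^2$ and $\operatorname{var}Y_l'\le\tau^2$ for all $l$.*

*Then*
$$|\mathbb EF(Y)-\mathbb EF(Y')|\le C\eta\big(\tau\sqrt r\log^2(2K)+r\big)+CK^2\tau re^{-cr}.$$

The bound does not involve $p$. With $r$ logarithmic, it is nearly linear in the spectral error $\eta$, although $F$ is not differentiable. The scores may be degenerate, and the matrices need not commute.

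### B. Parameter estimation

We first construct the estimator under the following condition.

**Assumption 1.** For a known $\kappa\ge1$, we have $\Sigma_l\preceq\kappa\Sigma_m$ for all $l,m$.

*Remark.*
- The assumption holds whenever all covariance eigenvalues lie in a fixed compact subinterval of $(0,\infty)$.
- It places no restriction on the means, priors, eigenvectors or eigengaps.
- It is removed in Theorem 3(b).

Given $0<\varepsilon\le1/2$, set
$$L=\lceil C_0\log(K/\varepsilon)\rceil,\qquad \eta=C_1\sqrt{(p+L)/n},\qquad N=\lfloor n/(4L)\rfloor .$$
The constants $C_0,\dots,C_3$ depend only on $\kappa$. We describe the estimation of $a_i$ for one class $i$.

*Spikes.* Compute sample means $\hat\mu_l$ and sample covariances $\hat\Sigma_l$ from the first half of each sample. Change coordinates so that $\hat\Sigma_i=I$. All quantities, including those in (2), now refer to these coordinates. Put
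$$\hat A_l=\tfrac12(I-\hat\Sigma_l^{-1}),\qquad \hat b_l=\hat\Sigma_l^{-1}(\hat\mu_l-\hat\mu_i),\qquad T_{lm}=[\hat A_l-\hat A_m]_L .$$

*Residual norms and offsets.* From the second half of each sample, form $L$ groups, each consisting of two blocks of size $N$. For the first block of a group, let $\bar x_l$ and $S_l$ be the sample mean and unbiased sample covariance, and let $W_l=\frac{N-p-2}{N-1}S_l^{-1}$. Primes denote the same statistics for the second block.

Let $\hat\rho_{lm}^2$ be the positive part of the median, over groups, of
$$\big\langle \tfrac12(W_m-W_l)-T_{lm},\ \tfrac12(W'_m-W'_l)-T_{lm}\big\rangle.\tag{3}$$
As in covariance testing [13], multiplying independent estimates removes the noise bias. Set $\hat d_i=0$. For $l\ne i$, let $\hat d_l$ be the median of
$$\tfrac12\Big[\langle W_l,S_i\rangle-p+\log\frac{\det S_l}{\det S_i}+(\bar x_l-\bar x_i)^TW_l(\bar x_l'-\bar x_i')\Big].\tag{4}$$
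Put $\hat c_l=\log(\pi_l/\pi_i)-\hat d_l$, and retain the classes in $J=\{l:\hat d_l\le C_2L\}$.

**Proposition 2.** *Under Assumption 1, the constants $C_1,C_2,C_3$ can be chosen so that, if $n\ge C(p+L)L$, the following hold with probability at least $1-CK^2e^{-cL}$.*

1. *For $l\notin J$, $\int\sqrt{f_if_l}\le e^{-L}$.*
2. *For all indices in $J$,*
$$\|\hat A_l-A_l\|\le\frac\eta2,\qquad|\hat\rho_{lm}-\rho_{lm}|\le\frac{\eta\sqrt L}2,\qquad\|A_l\|_F^2+|\hat b_l|^2\le C_3L-1 .$$
3. *For $l\in J$, $\|SA_lS-A_l\|_F+|\hat b_l-b_l|\le C\eta\sqrt L$ and $|\hat c_l-c_l|\le C\eta L$.*

### C. Proposed estimation rule

We look for symmetric matrices $(A_l')_{l\in J}$ and $\Gamma\in\mathbb R^{J\times J}$ such that, for all indices in $J$,
$$\begin{gathered}\|A_l'-\hat A_l\|\le\eta,\qquad \Gamma\succeq\big(\langle A_l',A_m'\rangle\big)_{l,m},\qquad\Gamma_{ll}\le C_3L,\\ (\hat\rho_{lm}-\eta\sqrt L)_+^2\le\Gamma_{ll}+\Gamma_{mm}-2\Gamma_{lm}-2\langle T_{lm},A'_l-A'_m\rangle+\|T_{lm}\|_F^2\le(\hat\rho_{lm}+\eta\sqrt L)^2\quad(l<m).\end{gathered}\tag{5}$$
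By a Schur complement, (5) is a semidefinite feasibility problem. Given a solution, set
$$G_{lm}=2\big(\Gamma_{lm}-\langle A'_l,A'_m\rangle\big).$$
Then $G\succeq0$, and the middle expression in the second line of (5) equals $\rho_{lm}'^2$. The Gaussian vector $g$ supplies the variance that the matrices $A_l'$ leave unexplained.

**Algorithm 1.** For each class $i$:

1. Compute $\hat A_l,\hat b_l,\hat c_l,T_{lm},\hat\rho_{lm}$ and $J$.
2. Solve (5). If no solution is found, set $\hat a_i=0$.
3. Otherwise, simulate $\lceil16/\varepsilon^2\rceil$ copies of $(Y_l')_{l\in J}$ with parameters $\hat c_l,\hat b_l,A_l',G$. Let $\hat a_i$ be the average of $F$ over these copies.

Return $\hat{\mathcal E}=1-\sum_i\pi_i\hat a_i$.

## IV. Sample Complexity

**Theorem 3.** *Let $K\ge2$, $p\ge1$ and $0<\varepsilon\le1/2$.*

*(a) Under Assumption 1, Algorithm 1 satisfies $\mathbb E|\hat{\mathcal E}-\mathcal E|\le\varepsilon$ whenever*
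$$n\ge C\,\frac{(p+L)L^2\log^4(2K)}{\varepsilon^2}.\tag{6}$$

*(b) For arbitrary positive definite covariances, there is an estimator with the same guarantee whenever $n\ge CK^3(p+L)L^2/\varepsilon^2$, with absolute constants.*

*Both estimators use a number of real-arithmetic operations and Gaussian draws that is polynomial in $n$ and $K$.*

The converse follows from the standard hidden-spike argument in covariance testing [14], [15]. We include it for completeness.

**Theorem 4.** *Suppose that the two largest priors both equal $\pi_*$, and that $\varepsilon\le c\pi_*$. If an estimator has expected error at most $\varepsilon$ on all instances satisfying Assumption 1 with $\kappa=2$, then $n\ge c\pi_*^2p/\varepsilon^2$.*

For every $K$, there are such priors with $\pi_*\ge1/3$. The table gives the resulting worst-case sample sizes per class, where $\tilde O$ hides powers of $\log(K/\varepsilon)$.

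| Setting | Learning the classes [3] | Theorem 3 | Lower bound |
|---|---|---|---|
| Any $K$, fixed $\kappa\ge2$ | $O(p^2/\varepsilon^2)$ | $\tilde O(p/\varepsilon^2)$ | $\Omega(p/\varepsilon^2)$ |
| Fixed $K$, arbitrary covariances | $O(p^2/\varepsilon^2)$ | $\tilde O(p/\varepsilon^2)$ | $\Omega(p/\varepsilon^2)$ |

## V. Conclusion

The Bayes error of multiclass QDA can be estimated in polynomial time from a number of samples per class that is linear in the dimension. The rate is optimal up to logarithms for any number of classes with comparable covariances, and for any fixed number of arbitrary Gaussian classes. We have not determined the exact logarithmic factors, or whether polynomial dependence on $K$ is necessary without Assumption 1. The lower bound also leaves room for smaller sample sizes when the priors are uniform and $K$ grows.

## Appendix A: Proof of Theorem 1

We use two standard Gaussian inequalities [16]. For $r\ge1$, a nonnegative $\lambda$-Lipschitz function $h$ and a square matrix $M$, each of the following holds with probability at least $1-2e^{-r}$:
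$$|h(z)-(\mathbb Eh^2)^{1/2}|\le C\lambda\sqrt r,\qquad |z^TMz-\operatorname{tr}M|\le C(\sqrt r\|M\|_F+r\|M\|).\tag{7}$$
In particular, if $X_1,\dots,X_K$ are centered Gaussian polynomials of degree at most two and variance at most $\sigma^2$, then
$$\mathbb E\max_l|X_l|\le C\sigma\log(2K).\tag{8}$$

We also use a consequence of the Davenport–Schinzel bound in [12]. If $k$ continuous functions on an interval agree pairwise at no more than four points, then their upper envelope has at most $Ck\log(2k)$ pieces.

**Step 1: Smoothing.** Put $\beta=1/\eta$. We may assume $\beta\ge4+\log K$, since otherwise the claim follows from $0\le F\le1$. Define
$$F_\beta(y)=\frac{(\sum_le^{\beta y_l})^{1/\beta}}{\sum_le^{y_l}},\qquad q_l=\frac{e^{\beta y_l}}{\sum_me^{\beta y_m}},\qquad \bar q_l=\frac{e^{y_l}}{\sum_me^{y_m}} .$$
Then $F\le F_\beta\le\min(1,K^{1/\beta}F)$. Hence $F_\beta\le eF$ and $F_\beta-F\le C\eta\log K$.

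Since $\nabla\log F_\beta=q-\bar q$, the Hessian of $F_\beta$ has zero row sums. For $l\ne m$,
$$|\partial_{lm}F_\beta|\le \beta F_\beta q_lq_m+(q_l+\bar q_l)(q_m+\bar q_m)+\bar q_l\bar q_m.\tag{9}$$
The last two terms sum to at most $5$ over all $l,m$.

**Step 2: The decision boundaries.** Let $Q_1,\dots,Q_K$ be polynomials of degree at most two in a standard Gaussian vector $w$, with variances at most $\tau^2$. We claim that
$$\sum_{l<m}\mathbb E\big[|\partial_{lm}F_\beta(Q)|\,|\nabla Q_l-\nabla Q_m|\big]\le C\tau\log^2(2K).\tag{10}$$
The important feature of this bound is that it does not depend on $\beta$.

Each $|\nabla Q_l|$ is $2\tau$-Lipschitz and has second moment at most $2\tau^2$. By (7), the last two terms of (9) contribute at most $C\tau\log(2K)$.

For the first term, let $w'$ be an independent copy of $w$, and set $w_\theta=w\cos\theta+w'\sin\theta$. We evaluate all quantities at $w_\theta$ and use dots for derivatives in $\theta$. The vectors $w_\theta$ and $\dot w_\theta$ are independent standard Gaussians, so
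$$\mathbb E\big[|\dot Q_l-\dot Q_m|\ \big|\ w_\theta\big]=\sqrt{2/\pi}\,|\nabla Q_l-\nabla Q_m|.$$
Moreover, $\dot q_l=\beta q_l(\dot Q_l-\sum_mq_m\dot Q_m)$, which gives
$$\beta\sum_{l,m}q_lq_m|\dot Q_l-\dot Q_m|\le2\|\dot q\|_1 .$$
Averaging over $\theta$, the contribution of the first term is at most
$$C\,\mathbb E\int_0^{2\pi}F_\beta\,\|\dot q\|_1\,d\theta.\tag{11}$$

Each $Q_l(w_\theta)$ is a trigonometric polynomial of degree at most two. If $Q_l(w)=c+b^Tw+w^TAw$, its four nonconstant coefficients are
$$b^Tw,\qquad b^Tw',\qquad \tfrac12(w^TAw-w'^TAw'),\qquad w^TAw'.$$
They are centered and have variances at most $\tau^2$. By (8), $\Lambda=\max_{l,\theta}|\dot Q_l|$ satisfies $\mathbb E\Lambda\le C\tau\log(2K)$.

Fix $w,w'$. Divide $[0,2\pi]$ into at most $C(1+\Lambda)$ intervals of length at most $\min(\pi,1/\Lambda)$. Consider one of them, with left endpoint $\theta_0$, and put $F_0=F(Q(w_{\theta_0}))$. Every score changes by at most $1$ on this interval, so $F_\beta\le e^3F_0$ there.

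Let $\gamma_1,\dots,\gamma_K$ be independent standard Gumbel variables. By the Gumbel-max identity, $q_l$ is the probability over $\gamma$ that $l$ maximizes $\beta Q_l+\gamma_l$. The total variation $\int\|\dot q\|_1$ on the interval is therefore at most twice the expected number of pieces of the upper envelope of these functions. Almost surely, any two of them agree at no more than four points.

An index $l$ can appear on the envelope only if
$$Q_l(w_{\theta_0})\ge\max_mQ_m(w_{\theta_0})-2-2\|\gamma\|_\infty/\beta .$$
At $\theta_0$ we have $1/F_0=\sum_le^{Q_l-\max_mQ_m}$, so at most $e^{2+2\|\gamma\|_\infty/\beta}/F_0$ indices qualify. By Jensen's inequality,
$$\mathbb Ee^{2\|\gamma\|_\infty/\beta}\le\big(K\,\mathbb Ee^{|\gamma_1|/2}\big)^{4/\beta}\le C.$$
The envelope bound now gives $\int\|\dot q\|_1\le C\log(2K)/F_0$. The factors $F_0$ cancel, and each interval contributes at most $C\log(2K)$ to the integral in (11). Summing over the intervals and taking expectations proves (10).

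**Step 3: Interpolation.** For $0\le t\le1$, put
$$\Delta_l=A_l'-A_l,\qquad A_l^t=A_l+t\Delta_l,\qquad G^t_{lm}=2t(1-t)\langle\Delta_l,\Delta_m\rangle+tG_{lm}.$$
The matrix $G^t$ is positive semidefinite. With $g^t\sim\mathcal N(0,G^t)$ independent of $z$, let
$$Y_l^t=c_l+b_l^Tz+z^TA_l^tz-\operatorname{tr}A_l^t+g_l^t .$$
This path joins the laws of $Y$ and $Y'$, and
$$\operatorname{var}Y_l^t=(1-t)\operatorname{var}Y_l+t\operatorname{var}Y'_l\le\tau^2.$$

Gaussian integration by parts gives $\mathbb E[h(z)(z^T\Delta z-\operatorname{tr}\Delta)]=\mathbb E[(\Delta z)^T\nabla h(z)]$. All derivatives of $F_\beta$ are bounded, so
$$\frac d{dt}\mathbb EF_\beta(Y^t)=\sum_{l,m}\mathbb E\Big[\partial_{lm}F_\beta(Y^t)\Big((\Delta_lz)^T(b_m+2A_m^tz)+\tfrac12\tfrac{d}{dt}G^t_{lm}\Big)\Big].$$
The Hessian is symmetric with zero row sums. We can therefore rewrite this derivative as
$$-\sum_{l<m}\mathbb E\big[\partial_{lm}F_\beta(Y^t)Z_{lm}\big],\tag{12}$$
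where
$$Z_{lm}=(\Delta z)^T(b+2B_tz)+(1-2t)\|\Delta\|_F^2+\tfrac12\operatorname{var}(g_l-g_m).$$
Here we abbreviate $\Delta=\Delta_l-\Delta_m$, $b=b_l-b_m$ and $B_t=A_l^t-A_m^t$.

**Step 4: Bounding one pair.** Fix $t$ and $l<m$, and drop the pair indices. Let $\hat B=\hat A_l-\hat A_m$. Let $\Pi$ be the projector of rank $\min(r,p)$ onto the eigenvectors retained in $T$, so that $T=\Pi\hat B$. Define
$$R_t=B_t-T,\quad \lambda=\|\hat B-T\|,\quad v=b+2B_tz,\quad u=\Pi b+2Tz,\quad\sigma_t^2=\operatorname{var}(g_l^t-g_m^t).$$
We have $\|B_t-\hat B\|\le2\eta$ and $\|\Delta\|\le4\eta$. Viewed as a polynomial in independent standard Gaussians, $Y_l^t-Y_m^t$ has squared gradient norm $|v|^2+\sigma_t^2$.

Expanding $R_t=R_0+t\Delta$ gives the identities
$$\|R_t\|_F^2+\tfrac12\sigma_t^2=(1-t)\rho^2+t\rho'^2,\tag{13}$$
$$Z=\rho'^2-\rho^2+2\big(z^T\Delta R_tz-\operatorname{tr}\Delta R_t\big)+(\Pi\Delta z)^Tu+z^T\Delta\Pi^\perp b.\tag{14}$$

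Outside an event of probability $Ce^{-cr}$, the following bounds hold:

- (a) $|\Pi(B_t-\hat B)z|+|\Pi\Delta z|\le C\eta\sqrt r$.
- (b) $\lambda\sqrt r\le|u|$.
- (c) $\big(|\Pi^\perp b|^2+4\|\Pi^\perp R_t\|_F^2\big)^{1/2}\le|\Pi^\perp v|+C\sqrt r\|R_t\|$.
- (d) $|z^T\Delta\Pi^\perp b|\le C\eta\sqrt r\,|\Pi^\perp b|$.
- (e) $|z^T\Delta R_tz-\operatorname{tr}\Delta R_t|\le C\eta\sqrt r\,(\|R_t\|_F+\sqrt r\|R_t\|)$.

All except (b) follow from (7). For (c), we use $\Pi^\perp v=\Pi^\perp b+2\Pi^\perp R_tz$. For (b), we may assume $\lambda>0$. Then $T$ has $r$ singular values that are at least $\lambda$, so $|u|\ge2\lambda|\Pi z+z_0|$ for a fixed $z_0$ in the range of $\Pi$. Among balls of a given radius, the centered one has the largest Gaussian measure. Thus (b) fails with probability at most $\mathbb P(\chi_r^2\le r/4)\le e^{-r/8}$.

Put $V=|v|+\eta\sqrt r$. Since $\Pi v=u+2\Pi(B_t-\hat B)z$, bound (a) gives $|u|\le CV$. Bound (b) then gives
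$$\sqrt r\|R_t\|\le\sqrt r(\lambda+2\eta)\le CV.$$
Since $\|\Pi R_t\|_F=\|\Pi(B_t-\hat B)\|_F\le2\eta\sqrt r$, bound (c) gives $|\Pi^\perp b|+\|R_t\|_F\le CV$. Finally, hypothesis 2 and (13) imply
$$|\rho'^2-\rho^2|\le C\eta\sqrt r\big(\min(\rho,\rho')+\eta\sqrt r\big)\le C\eta\sqrt r\,(V+\sigma_t).$$
Substituting these bounds into (14), we obtain, outside the exceptional event,
$$|Z_{lm}|\le C\eta\sqrt r\,\big(|\nabla Y_l^t-\nabla Y_m^t|+\eta\sqrt r\big).\tag{15}$$

To handle the exceptional event, note that $|b|+\|B_t\|_F\le C\tau$ and $\|T\|_F\le\|B_t\|_F+2\eta\sqrt r$ for every $t$. Hence (14) also gives $(\mathbb EZ^2)^{1/2}\le C\eta r\tau$.

**Step 5: Summation.** By (9), (10) and (15), the nonexceptional events contribute to (12) at most
$$C\eta\sqrt r\,\tau\log^2(2K)+C\eta^2r\beta$$
in absolute value. By Cauchy–Schwarz, the exceptional events contribute at most $CK^2\beta\eta r\tau e^{-cr}$. We substitute $\beta\eta=1$, integrate over $t$, and add the smoothing error from Step 1. ∎

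## Appendix B: Proof of Proposition 2

Standard Gaussian covariance bounds [16] give, with probability at least $1-CKe^{-L}$,
$$\|\Sigma_l^{-1/2}\hat\Sigma_l\Sigma_l^{-1/2}-I\|+|\Sigma_l^{-1/2}(\hat\mu_l-\mu_l)|\le C\sqrt{(p+L)/n}\quad\text{for all }l.\tag{16}$$
Condition on a first half of the data satisfying (16). All covariance eigenvalues then lie in $[1/(2\kappa),2\kappa]$. Write $\delta_l=\mu_l-\mu_i$. For $C_1$ large enough,
$$\|\hat A_l-A_l\|\le\eta/2,\qquad\|S-I\|\le\eta,\qquad|\hat b_l-b_l|\le C\eta(1+|\delta_l|).\tag{17}$$

*Residual norms.* Put $\nu=N-1$. The condition on $n$ ensures $\nu\ge2p+8$. The inverse Wishart moment formulas [17] state that $\mathbb EW_l=\Omega_l$ and that, for symmetric $M$,
$$\operatorname{var}\langle M,W_l\rangle=\frac{2(\operatorname{tr}M\Omega_l)^2+2(\nu-p-1)\operatorname{tr}[(M\Omega_l)^2]}{(\nu-p)(\nu-p-3)}\le\frac{C\|M\|_F^2}{N}.\tag{18}$$
Summing over an orthonormal basis gives $\mathbb E\|W_l-\Omega_l\|_F^2\le Cp^2/N$.

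The two blocks are independent. Hence (3) has mean $\rho_{lm}^2$ and variance at most $C(\rho_{lm}^2/N+p^2/N^2)$. Apply Chebyshev's inequality within each group and Hoeffding's inequality across groups. Except with probability $e^{-cL}$,
$$|\hat\rho_{lm}^2-\rho_{lm}^2|\le C\big(\rho_{lm}/\sqrt N+p/N\big).$$
Considering separately $\rho_{lm}\ge\sqrt{p/N}$ and $\rho_{lm}<\sqrt{p/N}$ gives $|\hat\rho_{lm}-\rho_{lm}|\le C\sqrt{p/N}$. This is at most $\eta\sqrt L/2$ for $C_1$ large enough.

*Offsets.* By Bartlett's decomposition [18], $\log\det S_l-\log\det\Sigma_l$ is distributed as a sum of independent variables $\log(\chi^2_{\nu-j}/\nu)$, $0\le j<p$. Its law does not depend on $l$, and its variance is at most $Cp/N$. The two biases therefore cancel, and (4) is unbiased for $d_l$.

Conditioning on $S_i$ and using (18) gives $\operatorname{var}\langle W_l,S_i\rangle\le Cp/N$. The sample means are independent of $W_l$. Conditioning on them bounds the variance of the last term of (4) by $C(1+|\delta_l|^4)/N$. Since $|\delta_l|^2\le Cd_l$, the median satisfies, except with probability $e^{-cL}$,
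$$|\hat d_l-d_l|\le C(\sqrt p+d_l)/\sqrt N\le1+d_l/2.\tag{19}$$

*Retained classes.* Let $\omega_j\in[1/\kappa,\kappa]$ be the eigenvalues of $S\Omega_lS$. Then
$$d_l=\tfrac12\sum_j(\omega_j-1-\log\omega_j)+\tfrac12\delta_l^T\Omega_l\delta_l,$$
$$-\log\int\sqrt{f_if_l}=\tfrac12\sum_j\log\frac{1+\omega_j}{2\sqrt{\omega_j}}+\tfrac14\delta_l^T(\Sigma_i+\Sigma_l)^{-1}\delta_l.\tag{20}$$
Both expressions are within constant factors of $\|A_l\|_F^2+|\delta_l|^2$.

For $C_2$ large enough, (19) proves item 1. For $l\in J$, it gives $d_l\le CL$, and hence $\|A_l\|_F^2+|\delta_l|^2\le CL$. Together with (17) and (19), this proves the remaining claims for $C_3$ large enough. A union bound over the pairs completes the proof. ∎

## Appendix C: Proof of Theorem 3

We first record the cost of discarding classes. Restricting $F$ to a subset containing $i$ changes its value by at most the posterior mass of the discarded classes. Under $P_i$, the expected posterior mass of a class $l\ne i$ is at most
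$$\pi_i^{-1}\int\min(\pi_if_i,\pi_lf_l)\le\pi_i^{-1}\int\sqrt{f_if_l}.\tag{21}$$

**Part (a).** Work on the event of Proposition 2. By (21), restricting to $J$ changes $a_i$ by at most $Ke^{-L}/\pi_i$.

Next, replace $(c_l,b_l,SA_lS)$ in (2) by $(\hat c_l,\hat b_l,A_l)$, and call the resulting scores $Y$. By item 3 of the proposition, (8) and the Lipschitz property of $F$, this changes the expectation by at most $C\eta L\log(2K)$.

By item 2, the point
$$A_l'=A_l,\qquad\Gamma=(\langle A_l,A_m\rangle)_{l,m}+\eta^2I/16$$
satisfies every inequality in (5) with slack at least $c\eta^2$. The feasible set thus contains a ball of inverse polynomial radius and lies in a ball of polynomial radius. The ellipsoid method finds a feasible point within a fixed polynomial number of steps.

For any feasible point, $Y$ and $Y'$ satisfy the hypotheses of Theorem 1 with $r=L$ and $\tau=C\sqrt L$. The simulation adds an expected error of at most $\varepsilon/8$. Including the failure probability of Proposition 2, we obtain
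$$\mathbb E|\hat a_i-a_i|\le C\eta L\log^2(2K)+CK^2L^{3/2}e^{-cL}+\frac\varepsilon8+\frac{Ke^{-L}}{\pi_i}.$$
Choose $C_0$ large, and then choose the constant in (6) large. This gives
$$\mathbb E|\hat a_i-a_i|\le\frac\varepsilon4+\frac{\varepsilon}{4K\pi_i}.\tag{22}$$
Summing with weights $\pi_i$ in (1) proves (a). The bound (22) also holds when $K$ and $p$ are only upper bounds on the number of classes and the dimension.

**Part (b).** We reduce to (22) with $\kappa=25$ by conditioning on the directions in which the covariances are not comparable.

Fix $i$. From half of the data, compute covariances satisfying $0.9\,\Sigma_l\preceq\hat\Sigma_l\preceq1.1\,\Sigma_l$. By (16), this fails with probability at most $CKe^{-L}$. Change coordinates so that $\hat\Sigma_i=I$.

Call an eigenvalue of $\hat\Sigma_l$ *extreme* if it lies outside $[1/4,4]$. Discard every class with more than $20L$ extreme eigenvalues. For such a class, the min–max principle shows that more than $20L$ of the $\omega_j$ in (20) lie outside $[1/3,3]$. Formula (20) holds for all Gaussians, so $\int\sqrt{f_if_l}\le e^{-L}$. By (21), discarding these classes changes $\pi_ia_i$ by at most $Ke^{-L}$.

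Let $\mathcal V$ be the span of the extreme eigenvectors of the retained classes. Its dimension $k$ is at most $\min(p,20KL)$. Write $x=(y,w)\in\mathcal V\oplus\mathcal V^\perp$. In class $l$, the conditional precision of $w$ given $y$ is the compression of $\Omega_l$ to $\mathcal V^\perp$. Its spectrum lies in $[1/5,5]$. The conditional covariances therefore satisfy Assumption 1 with $\kappa=25$.

Using the other half of the data, fit by maximum likelihood the law of $y$ and the affine regression of $w$ on $y$ in each retained class. Let $\tilde P_l$, with density $\tilde f_l$, have the fitted marginal, the fitted conditional mean and the *true* conditional covariance. Standard Gaussian regression formulas [18] give
$$\mathbb E\,\mathrm{KL}(P_l\|\tilde P_l)\le C\,\frac{k^2+(k+1)(p-k)}n\le\frac{CKLp}{n}.$$
The two terms come from the marginal and the regression, respectively.

On the positive orthant, the function $h_i(s)=s_i\max_ls_l/\sum_ls_l$ is $2$-Lipschitz for the $\ell_1$ norm. With only the retained classes, $\pi_ia_i=\int h_i((\pi_lf_l)_l)$. By Pinsker's inequality, replacing each $P_l$ by $\tilde P_l$ changes this quantity by at most $C\sqrt{KLp/n}$ in expectation.

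After this replacement, $a_i$ becomes $\mathbb E_{y\sim\tilde P_i}a_i(y)$. Here $a_i(y)$ is the quantity in (1) for the conditional laws $\tilde P_l(\cdot\mid y)$, with the known priors $\pi_l(y)\propto\pi_l\tilde f_l(y)$.

An orthogonal transformation of the regression residuals provides at least $n/4$ independent centered Gaussian vectors with the true conditional covariance. They are independent of the fitted parameters [18]. Adding the fitted conditional mean gives a sample from $\tilde P_l(\cdot\mid y)$ for any chosen $y$. We can therefore apply steps 1–3 of Algorithm 1 to estimate $a_i(y)$. If $k=p$, we use $a_i(y)=\max_l\pi_l(y)$ directly.

Average these estimates over $\lceil16/\varepsilon^2\rceil$ simulated values of $y$. Since
$$\pi_i\,\mathbb E_{y\sim\tilde P_i}[1/\pi_i(y)]\le1,$$
the bound (22) remains valid after integration over $y$. The averaging adds at most $\varepsilon/8$. Summing over $i$, the total expected error is at most
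$$\frac\varepsilon2+\frac\varepsilon8+CK^2e^{-L}+CK\sqrt{\frac{KLp}n}.$$
The condition in (b) makes this at most $\varepsilon$. It also implies (6) for samples of size $n/4$, because $\log^4(2K)\le CK^3$. ∎

## Appendix D: Proof of Theorem 4

Let $\pi_1=\pi_2=\pi_*$, and let every class other than the second have law $\mathcal N(0,I)$. Then
$$1-\mathcal E=\pi_*\big(1+\mathrm{TV}(P_1,P_2)\big).$$
Under the null hypothesis, take $P_2=\mathcal N(0,I)$. Under the alternative, take $P_2=\mathcal N(0,I+hvv^T)$, where $0<h\le1/2$ and $v$ is uniform on $\{\pm p^{-1/2}\}^p$.

The two Bayes errors differ by at least $c\pi_*h$. Choose $h=C\varepsilon/\pi_*$ so that this difference is at least $12\varepsilon$. By Markov's inequality, the estimator yields a test whose two error probabilities are each at most $1/6$. The two laws of the data must therefore be at total variation distance at least $2/3$.

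Let $v'$ be an independent copy of $v$. If $nh^2\le p/10$, the chi-squared divergence between these laws satisfies
$$1+\chi^2=\mathbb E\big(1-h^2(v^Tv')^2\big)^{-n/2}\le\mathbb Ee^{nh^2(v^Tv')^2}\le(1-2nh^2/p)^{-1/2}<1.12 .$$
Their total variation distance is then less than $0.18$, a contradiction. Hence $n>p/(10h^2)$. ∎
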